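# *Research Note*

Claude

*Autonomous unpublished manuscript*

# Simpler Proofs for Zanuttini's Polynomial Classes of Abduction

## Abstract

Zanuttini (2003) proved that a subset-minimal explanation can be found in polynomial time when the knowledge base is a system of linear equations modulo 2, the query is a disjunction of such equations, and abducibles may be used with either sign. We give a short proof that computes no projection. It rests on one observation: if an explanation exists, then one can be obtained from *any* model of the knowledge base that falsifies the query, by taking a prefix of its abducible bits and flipping the last one. We also give short, complete proofs for the restricted DNF classes of the same paper.

## 1. Introduction

In abduction we are given a knowledge base $\Sigma$ and a query $\alpha$, and we look for assumptions that are consistent with $\Sigma$ and force $\alpha$. Here the assumptions are literals, of either sign, over a prescribed set $A$ of variables, and we want an inclusion-minimal set of them.

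The problem is hard in general. Zanuttini (2003) showed that it is polynomial when $\Sigma$ is affine and $\alpha$ is a disjunction of linear equations. This theorem is our main subject. His proof builds a formula describing all the explanations that assign every abducible, and then searches for a model of that formula.

We show that no such description is needed. A single, arbitrary model of $\Sigma\wedge\neg\alpha$ yields $|A|$ explicit candidates, and if none of them is an explanation then there is none at all. The proof takes one paragraph. Its only algebraic ingredient is that the sum of three solutions of a linear equation modulo 2 is again a solution. The two other tractability results of the paper, which concern restricted DNFs, follow from a second one-paragraph lemma.

Sections 2 and 3 fix the notation, and Section 4 describes the earlier proof and the ideas that we borrow. Section 5 gives a greedy procedure, Section 6 proves the three results, and Section 7 closes with some remarks.

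## 2. Preliminaries

An *assignment* to $x_1,\dots,x_n$ is a vector $m\in\{0,1\}^n$, and $\oplus$ denotes addition modulo 2, taken coordinatewise on vectors. A set of literals is *consistent* if it contains no literal together with its negation. Inside a formula, a set of literals stands for its conjunction. The empty conjunction is true.

A DNF or CNF is *Horn* if each of its terms or clauses has at most one positive literal, and *reverse Horn* if each has at most one negative literal. It is *positive* or *negative* if all its literals are. An *affine* formula is a conjunction of linear equations modulo 2.

We use two standard algorithms and no other outside result.

- Gaussian elimination finds a solution of $r$ linear equations in $n$ variables, or reports that there is none, in time $O(r^2n)$. The same bound holds if a consistent set of literals is conjoined, since their values can be substituted first.
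- Satisfiability of a Horn CNF is decidable in linear time (Dowling & Gallier, 1984). By negating, and exchanging all signs if necessary, we can therefore decide in linear time whether a Horn or reverse Horn DNF is a tautology.

## 3. The Model of Abduction

We work in the model of Zanuttini (2003).

**Definition 1 (abduction problem)** *An* abduction problem *$\Pi=(\Sigma,\alpha,A)$ consists of a satisfiable formula $\Sigma$ with variables $x_1,\dots,x_n$, a satisfiable formula $\alpha$ over these variables, and a set $A\subseteq\{x_1,\dots,x_n\}$ of* abducibles.

Throughout the note we write
$$\Gamma=\Sigma\wedge\neg\alpha,$$
and we call the models of $\Gamma$ *countermodels*.

**Definition 2 (hypothesis, explanation)** *A* hypothesis *is any set of literals over $A$, consistent or not. A hypothesis $E$ is an* explanation *if $\Sigma\wedge E$ is satisfiable and $\Gamma\wedge E$ is not. A* best explanation *is an inclusion-minimal one.*

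To *solve* $\Pi$ is to return a best explanation, or to report correctly that there is none.

## 4. Previous Work

Deciding whether an explanation exists is $\Sigma_2^P$-complete (Eiter & Gottlob, 1995). The tractability results proved below are Propositions 2, 4 and 5 of Zanuttini (2003). His proof of the affine case has the following steps:

- characterize the explanations that assign all of $A$, using the projection of $\Gamma$ onto $A$;
- prove that this projection is affine, and compute equations for it by a suitably ordered elimination;
- negate these equations, distribute $\Sigma$ over the resulting disjunction, and solve the systems obtained;
- minimize the explanation found.

Our Lemma 1 replaces the first three steps by a direct check of $|A|$ hypotheses.

The affine case later became part of the classifications of Creignou and Zanuttini (2006) and Nordh and Zanuttini (2008). Creignou, Schmidt and Thomas (2010, Proposition 4.4) obtain their affine case by invoking Zanuttini's theorem. We know of no earlier proof that dispenses with the projection.

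Several ideas below come from elsewhere. The greedy deletion of literals is due to Selman and Levesque (1990) and is also used by Zanuttini. Lemma 1 adapts the common-prefix argument by which Bulatov and Dalmau (2006) obtain small generating sets for Mal'tsev relations (see also Brady, 2022, Section 1.8). Splitting a search space by the first difference from a known solution is a device of Lawler (1972). For DNFs we follow Zanuttini in erasing literals and in treating the terms of $\Sigma$ one at a time. Erasing only one sign of a variable is the literal forgetting of Lang, Liberatore and Marquis (2003).

## 5. A General Algorithm

Call a hypothesis *sufficient* if it has a subset that is an explanation. Call a list of hypotheses *complete* if one of its members is sufficient, or if $\Pi$ has no explanation. Given such a list, we proceed greedily.

> **If** no member of the list is sufficient **then return** "No explanation";
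> $C\leftarrow$ a sufficient member;
> **For** each $\ell\in C$: **if** $C\setminus\{\ell\}$ is sufficient **then** remove $\ell$ from $C$;
> **return** $C$.

**Proposition 1** *Given a complete list of $r$ hypotheses, this procedure solves $\Pi$ with at most $r+2|A|$ tests of sufficiency, each on a subset of a member of the list.*

**Proof** The set $C$ remains sufficient throughout. Supersets of sufficient hypotheses are sufficient, so a literal that could not be removed at its turn cannot be removed at the end. The output is thus a minimal set containing an explanation, that is, a best explanation. The count follows from $|C|\le 2|A|$. □

## 6. Polynomial Classes

For each class, it remains to give a complete list and a test of sufficiency.

### 6.1 Affine Formulas

Let $\Sigma$ be affine and let $\alpha$ be a disjunction of linear equations. Negating an equation only flips its right-hand side, so $\Gamma$ is affine too. Number the variables so that $A=\{x_1,\dots,x_a\}$.

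**Lemma 1** *With $\Sigma$ and $\alpha$ as above, let $m$ be any countermodel. For $1\le i\le a$, let $E_i$ be the hypothesis*
$$x_1=m[1],\quad\dots,\quad x_{i-1}=m[i-1],\quad x_i\ne m[i].$$
*If $\Pi$ has an explanation, then one of $E_1,\dots,E_a$ is an explanation.*

**Proof** Let $E$ be an explanation and $s$ a model of $\Sigma\wedge E$. Choose a countermodel $t$ whose common prefix with $s$ is as long as possible. Since $t$ violates $E$, it first differs from $s$ at some position $i\le a$. The sum of three solutions of a linear equation is a solution, so the map
$$f(v)=v\oplus t\oplus m$$
sends models of $\Sigma$ to models of $\Sigma$, and countermodels to countermodels. Now $f(s)$ first differs from $m$ at position $i$, so it satisfies $\Sigma\wedge E_i$. If a countermodel $u$ satisfied $E_i$, then the countermodel $f(u)$ would first differ from $t$ at position $i$. It would therefore agree with $s$ on positions $1,\dots,i$, contrary to the choice of $t$. Hence $E_i$ is an explanation. □

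**Proposition 2 (the affine theorem)** *Let $\Sigma$ be a conjunction of $k$ linear equations and $\alpha$ a disjunction of $k'$ linear equations. Then $\Pi$ can be solved in time $O((|A|+1)(k+k')^2n)$.*

**Proof** Solve the system $\Gamma$. If it has no solution, return the empty explanation. Otherwise take a solution $m$ and list those $E_i$ for which $\Sigma\wedge E_i$ is satisfiable. This list is complete by Lemma 1. A subset $C$ of one of its members is consistent with $\Sigma$, so it is sufficient exactly when $\Gamma\wedge C$ is unsatisfiable. By Proposition 1, we solve $O(|A|+1)$ systems in all, each in time $O((k+k')^2n)$. □

For example, let $\Sigma=(x_1\oplus x_3\oplus x_4=0)\wedge(x_2\oplus x_4\oplus x_5=0)$, $\alpha=x_4$ and $A=\{x_1,x_2,x_3\}$. The countermodel $00000$ gives the candidates $\{x_1\}$, $\{\neg x_1,x_2\}$ and $\{\neg x_1,\neg x_2,x_3\}$. The third is an explanation, and the greedy loop reduces it to $\{\neg x_1,x_3\}$.

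Zanuttini states the bound $O((k+k')((k+1)^2+|A|(k+k'))n)$, and ours is within it whenever $A\ne\emptyset$. When $A=\emptyset$ the task is just to test the system $\Gamma$, and both his proof and ours spend $O((k+k')^2n)$. His printed expression omits this cost: read literally with $A=\emptyset$ and $k=1$, it would decide any linear system in time linear in the size of its matrix. We do not claim that reading.

### 6.2 DNFs

Say that a set $C$ of literals *refutes* a formula $\phi$ if $\phi\wedge E$ is unsatisfiable for some consistent $E\subseteq C$. If $\phi$ is a DNF, obtain $\phi^C$ by erasing, from each consistent term, every literal whose negation is not in $C$. Inconsistent terms are left unchanged.

**Lemma 2** *A set $C$ of literals refutes a DNF $\phi$ if and only if $\phi^C$ is not a tautology.*

**Proof** For a consistent $E$, the formula $\phi\wedge E$ is unsatisfiable exactly when every consistent term of $\phi$ contains the negation of a member of $E$. If some consistent $E\subseteq C$ has this property, then those negations survive in $\phi^C$, so any model of $E$ falsifies $\phi^C$. Conversely, if $m$ falsifies $\phi^C$, then the members of $C$ that are true under $m$ form such a set $E$. □

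Now let $\Sigma$ be a DNF. For each consistent term $T$ of $\Sigma$, let $C_T$ be the set of literals over $A$ whose negations are not in $T$. A consistent hypothesis is consistent with $\Sigma$ exactly when it lies in some $C_T$. Consequently:

$(*)$ *The sets $C_T$ form a complete list, and a subset of one of them is sufficient if and only if it refutes $\Gamma$.*

**Proposition 3** *Let $\mathcal D$ be a class of DNFs that is closed under erasing occurrences of literals and has a polynomial-time tautology test. Then problems with $\Sigma\in\mathcal D$ and $\alpha$ a clause can be solved in polynomial time.*

**Proof** If $\alpha$ contains two opposite literals, return the empty explanation. Otherwise $\Gamma=\Sigma\wedge\beta$, where $\beta$ is the consistent set of the negations of the literals of $\alpha$. By $(*)$ and Proposition 1, we only need to test whether a given $C$ refutes $\Gamma$.

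It does if it contains a literal of $\alpha$. If it contains none, then $E\cup\beta$ is consistent for every consistent $E\subseteq C$, so $C$ refutes $\Gamma$ exactly when $C\cup\beta$ refutes $\Sigma$. By Lemma 2, this is decided by one tautology test on $\Sigma^{C\cup\beta}\in\mathcal D$. □

This covers Horn-renamable DNFs and 2DNFs with a clause as query. No term is ever deleted, so $\mathcal D$ need not be closed under deleting terms.

**Proposition 4** *Let $\Sigma$ be a DNF with $k$ terms and $\alpha$ a CNF with $k'$ clauses. Then $\Pi$ can be solved in time $O((k+|A|)kk'n)$ in each of the following cases:*

1. *$\Sigma$ is Horn and $\alpha$ is positive;*
2. *$\Sigma$ is negative and $\alpha$ is reverse Horn;*
3. *$\Sigma$ is reverse Horn and $\alpha$ is negative;*
4. *$\Sigma$ is positive and $\alpha$ is Horn.*

**Proof** Write $\Gamma$ as the disjunction of the $kk'$ terms $T\wedge\neg c$, where $T$ is a term of $\Sigma$ and $c$ a clause of $\alpha$. This DNF is Horn in cases 1 and 2 and reverse Horn in cases 3 and 4, and it remains so when literals are erased. By $(*)$ and Lemma 2, a test of sufficiency therefore takes time $O(kk'n)$. Proposition 1 needs at most $k+2|A|$ tests. □

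## 7. Discussion and Perspectives

The main simplification is in the affine case. The only systems submitted to the linear solver are $\Sigma$ and $\Gamma$ with some variables fixed, and the proof never looks inside the solver. The DNF proofs are closer to the original ones. Their economy is that a single yes/no test both finds and minimizes the explanation, so that no model has to be constructed. We end with two by-products.

First, the factor $|A|+1$ in Proposition 2 can be removed if we do look inside the solver. Suppose $\Gamma$ is satisfiable. Put $\Sigma$ and $\Gamma$ in reduced echelon form, the pivot of each equation being its variable of largest index. In each system the non-pivots are free, and every pivot is a function of non-pivots of smaller index. So a solution that first differs from $m$ at position $i$ exists exactly when $x_i$ is not a pivot. Hence $E_i$ is an explanation exactly when $x_i$ is a pivot of $\Gamma$ but not of $\Sigma$.

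For such an $i$, keep only those literals of $E_i$ whose variables occur in the equation of $\Gamma$ with pivot $x_i$. They still violate that equation. Any proper subset of them extends to a solution of the equation, and then to a countermodel, because its variables other than $x_i$ are free. The literals kept thus form a best explanation, and the affine case is solved in time $O((k+k')^2n)$.

Second, Zanuttini asks whether his classes stay polynomial when explanations must be drawn from a prescribed set $H$ of *literals*. For the classes of Propositions 3 and 4 they do, with the same bounds: replace each $C_T$ by $C_T\cap H$, and the proofs are unchanged. Lemma 1 needs both signs of every abducible, so we make no such claim for affine formulas.

## References

Brady, Z. (2022). Notes on CSPs and polymorphisms. arXiv:2210.07383.

Bulatov, A., & Dalmau, V. (2006). A simple algorithm for Mal'tsev constraints. *SIAM Journal on Computing*, 36(1), 16–27.

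Creignou, N., Schmidt, J., & Thomas, M. (2010). Complexity classifications for propositional abduction in Post's framework. arXiv:1006.4923.

Creignou, N., & Zanuttini, B. (2006). A complete classification of the complexity of propositional abduction. *SIAM Journal on Computing*, 36(1), 207–229.

Dowling, W., & Gallier, J. (1984). Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *Journal of Logic Programming*, 1(3), 267–284.

Eiter, T., & Gottlob, G. (1995). The complexity of logic-based abduction. *Journal of the ACM*, 42(1), 3–42.

Lang, J., Liberatore, P., & Marquis, P. (2003). Propositional independence: Formula-variable independence and forgetting. *Journal of Artificial Intelligence Research*, 18, 391–443.

Lawler, E. (1972). A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*, 18(7), 401–405.

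Nordh, G., & Zanuttini, B. (2008). What makes propositional abduction tractable. *Artificial Intelligence*, 172(10), 1245–1284.

Selman, B., & Levesque, H. (1990). Abductive and default reasoning: A computational core. In *Proc. AAAI'90*, pp. 343–348.

Zanuttini, B. (2003). New polynomial classes for logic-based abduction. *Journal of Artificial Intelligence Research*, 19, 1–10. arXiv:1106.5263.
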